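# Asynchronous Learning over Networks: A Sharp Power Law for the Cooperation Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Sayed showed that random failures raise the steady-state mean-square-deviation (MSD) of a diffusion network by an amount of the order of the step-size. The MSD is itself of that order, so this leaves open whether the $N$-fold gain from cooperation among $N$ agents survives. We determine the worst-case answer for failures that are independent over time and arbitrarily correlated over space. Suppose the mean combination matrix is doubly stochastic and each weight has a variance of at most $\theta\le1$ times its squared mean. Then the gain is at least $N^{(1-\theta)/(1+\theta)}$ on every topology. This exponent cannot be improved, even on networks that have two neighbors per agent and mix in logarithmic time. Arbitrarily rare failures can therefore destroy linear speedup. We also find the exact exponent for rapidly mixing networks with Bernoulli link failures, and we show that damping the combination step by a factor of order $\log N$ is sufficient, and in general necessary, to stay within a constant factor of the centralized MSD. The main tool is a hypercontractive inequality for products of random stochastic matrices.

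**Index Terms:** Diffusion adaptation, asynchronous networks, correlated link failures, linear speedup, Perron vector, hypercontractivity.

## I. Introduction

In [1]–[3], Zhao and Sayed studied $N$ agents that seek the common minimizer $w^o$ of strongly convex costs $J_k(w)$ by running

$$
\psi_{k,i}=w_{k,i-1}-\mu_k(i)\big[\nabla J_k(w_{k,i-1})+v_{k,i}\big],\qquad w_{k,i}=\sum_\ell a_{\ell k}(i)\,\psi_{\ell,i}. \tag{1}
$$

Here $v_{k,i}$ is gradient noise. The step-sizes $\mu_k(i)$ and the left-stochastic matrices $A_i=[a_{\ell k}(i)]$ are random. Let $\bar p=[\bar p_k]$ and $p=[p_{k,\ell}]$ be the Perron vectors of $\bar A=\mathbb EA_i$ and $\mathbb E(A_i\otimes A_i)$, normalized to sum to one. For a fixed network and small step-sizes, their expression for the leading term of the MSD reads, for real data,

$$
\mathrm{MSD}\approx\frac12\mathrm{Tr}\Big[\Big(\sum_k\bar p_k\,\mathbb E\mu_k(i)\,H_k\Big)^{-1}\sum_kp_{k,k}\,\mathbb E\mu_k^2(i)\,R_k\Big], \tag{2}
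$$

where $H_k$ and $R_k$ are the Hessian and the noise covariance at $w^o$. A synchronous network has $p_{k,k}=\bar p_k^2$. It is proved in [3] that $p_{k,k}\ge\bar p_k^2$ in general, and that the network matches a fusion center whose weights are random with moments $\bar p$ and $p$.

These comparisons do not say how large $p_{k,k}/\bar p_k^2$ can be. That ratio decides whether the network keeps the factor $1/N$ by which a reliable fusion center reduces the MSD. Two questions follow:

1. As the network grows, how much of this gain can asynchronous events take away?
2. What must the agents do to remain within a constant factor of a reliable fusion center?

We answer both in terms of a single index $\theta$, which depends only on the means and variances of the individual weights. The central result is the upper bound in

$$
\bar p_k^{\,2}\;\le\;p_{k,k}\;\le\;\bar p_k^{\,2/(1+\theta)}. \tag{3}
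$$

It holds for every topology, every left-stochastic policy, and every spatial correlation. We then construct sparse networks that attain its exponent at all agents simultaneously. Table I lists the consequences.

**Table I. Worst-case cooperation gain when $\bar A$ is doubly stochastic**

| Mode of operation | Gain | Source |
|---|---|---|
| Synchronous, or reliable fusion center | $N$ | (2) |
| Agents fail independently, self-weights bounded below | order $N$ | [4] |
| Arbitrary correlation, index $\theta$ | exponent $\frac{1-\theta}{1+\theta}$ | Theorems 1, 3 |
| Arbitrary correlation, damped to $\theta\le1/\ln N$ | at least $N/e^2$ | Theorem 4 |
| Rapid mixing, links of total weight at most $a\le1-\epsilon$, each failing with probability $\epsilon\le\frac12$ | exponent $\frac{2(1-\epsilon)-a\epsilon}{2(1-\epsilon)+a\epsilon}$ | Theorem 5 |

The closest earlier work is that of Frasca and Hendrickx [4]. For doubly stochastic $\bar A$ and self-weights bounded below, their results give $p_{k,k}=O(N^{-2})$ when simultaneous updates are few or uncorrelated. Reference [5] extends this to some models of packet loss and interference. Under arbitrary correlation the bound of [4] guarantees no growth of the gain, and that paper lists both the role of correlation and the case of general $\bar A$ as topics for further study. Other works express the error through $p$ or related quantities [6]–[8], or obtain linear speedup when every realization of $A_i$ is doubly stochastic [9]. A failure of linear speedup was recently shown for stochastic push-pull on deterministic periodic digraphs [10]. Our negative results concern strategy (1). Methods that exchange additional variables and use out-degrees can avoid the loss [11].

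The proof of (3) adapts Bonami's tensorization argument [12] and uses the two-point inequality of Latała and Oleszkiewicz [14]. The extremal networks build on an idea of Bogdanov and Mossel [13], who met the same exponent when extracting common random bits from two correlated strings. In our setting the code must be computed by a doubly stochastic network of bounded degree, and the two strings do not stay aligned.

The body of the paper states and interprets the results. The longer proofs are in the appendices.

## II. Network Model

### A. Asynchronous Model

**Assumption 1 (Combination matrices).** The $A_i$ are i.i.d. and left-stochastic, and $\mathbb E(A_i\otimes A_i)$ is primitive.

Let $P_p=[p_{k,\ell}]$. For any probability vector $x$, the second-moment matrix of $A_t\cdots A_1x$ converges to $P_p$ and its mean converges to $\bar p$. Hence, as in [2], [3], $P_p$ is symmetric and

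$$
P_p=\mathbb E(A_iP_pA_i^{\mathsf T}),\qquad P_p\mathbb 1=\bar p,\qquad P_p\succeq\bar p\bar p^{\mathsf T}. \tag{4}
$$

For $f\in\mathbb R^N$, put $f_t=A_t^{\mathsf T}\cdots A_1^{\mathsf T}f$. From (4) and $2f_t(k)f_t(\ell)\le f_t(k)^2+f_t(\ell)^2$ we get

$$
f^{\mathsf T}P_pf=\mathbb E(f_t^{\mathsf T}P_pf_t)\le\sum_k\bar p_k\,\mathbb Ef_t(k)^2\quad\text{for every }t. \tag{5}
$$

**Assumption 2 (Fluctuations).** There are $0<\beta\le1$ and $s\ge0$, with $\beta s\le1$, such that

$$
A_i=(1-\beta)I+\beta B_i,\qquad \bar b_{\ell k}\triangleq\mathbb Eb_{\ell k}(i)\ge0,\qquad\mathrm{Var}\,b_{\ell k}(i)\le s\,\bar b_{\ell k}^{\,2}\quad\text{for all }\ell,k. \tag{6}
$$

We then say that the network is of *type* $(\beta,s)$, and we write $\bar B=[\bar b_{\ell k}]$ and

$$
\theta\triangleq\beta s,\qquad q\triangleq1+\theta,\qquad\gamma\triangleq\frac{1-\theta}{1+\theta}=\frac2q-1. \tag{7}
$$

For $\beta=1$, condition (6) bounds the relative variance of each weight. A smaller $\beta$ gives credit for a part of the self-weight that does not fluctuate. Nothing is assumed about the covariance between different weights.

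We call $\bar B$ *$(K,t_0)$-mixing*, with $K,t_0\ge1$, if

$$
[\bar B^{t_0}]_{\ell k}\le K\bar p_\ell\quad\text{for all }\ell,k. \tag{8}
$$

The same bound then holds for all higher powers of $\bar B$.

### B. Cooperation Gain

Consider identical agents with deterministic step-sizes $\mu_k$. To first order, the network converges at the rate of a single agent with step-size $\sum_k\bar p_k\mu_k$ [3]. By (2), its MSD is smaller than that agent's by the factor $(\sum_k\bar p_k\mu_k)^2/\sum_kp_{k,k}\mu_k^2$. The maximum of this factor over all step-size profiles is the *cooperation gain*

$$
G\triangleq\sum_k\frac{\bar p_k^{\,2}}{p_{k,k}}\le N. \tag{9}
$$

Synchronous networks have $G=N$.

## III. Performance of Asynchronous Networks

### A. Moments of the Perron Vector

We begin with a scalar inequality. Its case $y=\mathbb EX$ also follows from the convexity inequality of Ricard and Xu [16].

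**Lemma 1 (Scalar inequality).** *Let $0\le\theta\le1$ and $q=1+\theta$. For every real random variable $X$ with finitely many values and every $y\in\mathbb R$,*

$$
(\mathbb EX)^2+\theta\,(\mathbb E|X-y|)^2\le(\mathbb E|X|^q)^{2/q}+3\theta\,(\mathbb EX-y)^2. \tag{10}
$$

*Proof:* See Appendix A. ∎

For a probability vector $x$, let $\|f\|_{q,x}=(\sum_kx_k|f_k|^q)^{1/q}$. Let $\omega_{t,j}=\binom tj\beta^j(1-\beta)^{t-j}$.

**Theorem 1 (Hypercontractivity).** *Under Assumptions 1 and 2, for every probability vector $x$, every $f\in\mathbb R^N$ and every $t\ge0$,*

$$
\mathbb E(f^{\mathsf T}A_t\cdots A_1x)^2\le\sum_{j=0}^t\omega_{t,j}\,\|f\|_{q,\bar B^jx}^2. \tag{11}
$$

*Consequently,*

$$
\boxed{\,f^{\mathsf T}P_pf\le\|f\|_{q,\bar p}^2,\qquad p_{k,k}\le\bar p_k^{\,1+\gamma},\qquad G\ge\sum_k\bar p_k^{\,1-\gamma}.\,} \tag{12}
$$

*Proof:* See Appendix B. ∎

If $\bar A$ is doubly stochastic, then $\mathrm{Tr}P_p\le N^{-\gamma}$, so a common step-size already achieves the gain $N^\gamma$. For general costs and policies, random combination weights multiply (2) by at most $(\min_k\bar p_k)^{-(1-\gamma)}$.

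### B. Steady-State MSD

The remainder in (2) depends on the network. Inequality (11) gives a bound whose constant and step-size range do not.

**Assumption 3 (Costs, step-sizes and noise).** Let $\tilde w_{k,i}=w^o-w_{k,i}$, and let $\mathbb F_{i-1}$ denote the history up to time $i-1$. The initial iterates are deterministic.

1. The costs share the minimizer $w^o$ and satisfy $0\prec\lambda I\preceq\nabla^2J_k(w)\preceq\Lambda I$ and $\|\nabla^2J_k(w)-H_k\|\le\kappa\|w-w^o\|$.
2. The step-size vectors are i.i.d. over time and independent of $\{A_i\}$, with $0\le\mu_k(i)\le\mu$ and $\mathbb E\mu_k(i)\ge c\mu>0$.
3. Given $\mathbb F_{i-1}$, the $v_{k,i}$ have zero mean, are uncorrelated across agents, and satisfy $\mathbb E[\|v_{k,i}\|^4\,|\,\mathbb F_{i-1}]\le\alpha^2\|\tilde w_{k,i-1}\|^4+\sigma^4$.
4. The step-sizes and combination matrices at times $i$ and later are independent of $(\mathbb F_{i-1},\{v_{k,i}\}_k)$.

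**Theorem 2 (Network-independent MSD bound).** *Let Assumptions 1–3 hold and let $\bar B$ be $(K,t_0)$-mixing. There are $C,\mu_o>0$, depending only on $(\lambda,\Lambda,\kappa,c,\alpha,\sigma)$, such that for all $\mu\le\mu_o$ and all $k$,*

$$
\limsup_{i\to\infty}\mathbb E\|\tilde w_{k,i}\|^2\le C\Big(K^2\mu\sum_\ell\bar p_\ell^{\,1+\gamma}+\frac{t_0}{\beta}\,\mu^2\Big). \tag{13}
$$

*Proof:* See Appendix C. ∎

For doubly stochastic $\bar A$, the first term is $CK^2\mu/N^\gamma$.

## IV. Comparison I: Asynchronous vs. Synchronous Networks

We now show that the loss permitted by Theorem 1 occurs.

### A. Constructing Extremal Networks

Suppose that agent $k$ listens to two agents, $F_+(k)$ and $F_-(k)$. Identify each map $F_\pm$ with the 0–1 matrix that sends the basis vector $e_k$ to $e_{F_\pm(k)}$. Put $\bar F=(F_++F_-)/2$ and $\tilde F=(F_+-F_-)/2$. For $0<\beta<1$ and $0<s\le1$, let

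$$
A_i=(1-\beta)I+\beta(\bar F+z_i\tilde F), \tag{14}
$$

where the $z_i\in[-1,1]$ are i.i.d. with mean zero and variance $s$. This network is of type $(\beta,s)$, with $\bar B=\bar F$.

For instance, let the two kinds of links use two channels. Each channel is down with probability $s/2$, never together with the other, and each agent divides the weight $\beta$ equally among the messages it receives. This gives (14) with $z_i\in\{-1,0,1\}$.

With $\Delta=\bar F-I$, we have

$$
\mathbb E(A_i\otimes A_i)-I=\beta\big[\Delta\otimes I+I\otimes\Delta+\beta\,\Delta\otimes\Delta+\theta\,\tilde F\otimes\tilde F\big]. \tag{15}
$$

Thus $p$ is the stationary law of two walkers on the set of agents. At each step, each walker independently moves with probability $\beta$. A walker that moves reads a fair sign $x$ and applies $F_x$. When both move, their signs have correlation $s$. We choose $F_\pm$ to make the walkers coincide as often as possible.

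Fix integers $m,D\ge2$ and $n\ge1$, with $D$ dividing $2^m$. Call $u\in\{\pm1\}^m$ a *frame*. Fix a bijective labeling

$$
u\mapsto(c(u),e(u))\in\{1,\dots,D\}\times\{1,\dots,2^m/D\},
$$

and call $c(u)$ the *symbol* of $u$. The agents are the $N=m2^mD^n$ triples $(\varphi,u,r)$. Each has a phase $\varphi\in\{0,\dots,m-1\}$, a buffer $u\in\{\pm1\}^m$, and a register $r\in\{1,\dots,D\}^n$. The map $F_x$ acts in two steps:

1. Overwrite $u_{\varphi+1}$ by $x$, and increase $\varphi$ by one.
2. If now $\varphi=m$, set $\varphi=0$. Simultaneously, replace the register by $(r_2,\dots,r_n,c(u))$ and the buffer by the frame with labels $(r_1,e(u))$.

**Lemma 2 (Properties of the construction).** *For every labeling:*

*(a) $\bar F$ is doubly stochastic, and every agent has two in-neighbors and two out-neighbors.*

*(b) For every agent $k$ there are symbols $d_1,\dots,d_n$ and a word $y$ of length less than $2m$ with the following property. A walker that starts in phase zero, reads any $n$ frames with symbols $d_1,\dots,d_n$, and then reads $y$, ends at $k$.*

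*(c) Assumption 1 holds, and $\bar F$ is $(m,(n+2)m)$-mixing.*

*Proof:* (a) Step 2 is invertible. Hence the map from (state, sign read) to (new state, sign overwritten) is a bijection, and each state has exactly two preimage pairs. The states $k$, $F_+(k)$ and $F_-(k)$ are distinct.

(b) For $k=(\varphi,u,r)$, take $(d_1,\dots,d_n)=(c(u),r_1,\dots,r_{n-1})$. Let $y$ be the frame with labels $(r_n,e(u))$, followed by $u_1,\dots,u_\varphi$.

(c) By (b), one walker can reach every state. Idle steps and moves of a single walker have positive probability, so the pair chain is primitive. After $(n+2)m$ fair signs, a walker has read at least $n+1$ complete frames. At the end of the last one, its state consists of the last $n+1$ symbols and the label $e$ of the last frame. These are independent and uniform, and overwriting with further fair signs preserves uniformity. The state is therefore uniform over the $N/m$ states of its phase. ∎

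### B. Comparing Performance

**Theorem 3 (Sharpness of the exponent).** *Let $0<\beta<1$, $0<s\le1$ and $\delta>0$. There are $m$, $D$ and a labeling such that, for all sufficiently large $n$, network (14) satisfies*

$$
\boxed{\,p_{k,k}\ge N^{-(1+\gamma+\delta)}\ \text{ for every }k,\qquad\text{and hence}\qquad G\le N^{\gamma+\delta}.\,} \tag{16}
$$

*Proof:* See Appendix D. ∎

These networks have $K=O(1)$ and $t_0=O(\log N)$. They are also of type $(1,s)$, so letting $\beta\uparrow1$ covers that case. Let $G^*(N)$ be the infimum of $G$ over networks of type $(\beta,s)$ with $N$ agents and doubly stochastic mean. Theorems 1 and 3 give, for all $\beta,s\in(0,1]$,

$$
\liminf_{N\to\infty}\frac{\ln G^*(N)}{\ln N}=\frac{1-\beta s}{1+\beta s}. \tag{17}
$$

Since (16) holds at every agent, tuning the step-sizes cannot repair the loss. For all costs, noise profiles and step-size profiles, expression (2) is at least $N^{1-\gamma-\delta}$ times its synchronous value.

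The lower bound also holds at finite step-sizes. Take scalar costs $J_k(w)=\frac12(w-w^o)^2$, independent unit-variance noises, and a common step-size $\mu\in(0,1]$. By (5) with $f=e_\ell$, summed over $\ell$,

$$
\lim_{i\to\infty}\frac1N\sum_k\mathbb E\tilde w_{k,i}^2=\mu^2\sum_{t\ge1}(1-\mu)^{2t-2}\,\frac{\mathbb E\|A_1\cdots A_t\|_F^2}{N}\ge\frac\mu2\mathrm{Tr}P_p\ge\frac{\mu}{2N^{\gamma+\delta}}. \tag{18}
$$

By Theorem 2 with $s=0$, the synchronous network with matrix $\bar A$ has MSD $O(\mu/N+\mu^2\log N)$.

When $\bar A$ is only left-stochastic, a polynomial loss can occur even with independent failures. Take a binary tree of depth $n$ with self-weights $1-\beta$. Each internal agent $k$ gives its children the weights $\beta(1\pm z_k(i))/2$, where the $z_k(i)$ are independent copies of $z_i$. Each leaf gives weight $\beta$ to the root. The depths of the two walkers are independent lazy rotations of a cycle. Hence $p_{k,k}=\bar p_k^2$ at the root. Passing to a child halves $\bar p_k$ and multiplies $p_{k,k}$ by at least $\beta^2(1+s)/4$. It follows that $G=O(N^{1-\log_2[\beta^2(1+s)]})$, which is sublinear when $\beta^2(1+s)>1$.

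## V. Comparison II: Distributed vs. Centralized Strategies

Consider identical agents, a common step-size, and doubly stochastic $\bar A$. By (2), the network MSD exceeds that of a reliable fusion center with equal weights by the factor $N\,\mathrm{Tr}P_p$.

The agents can lower this factor locally. Replacing $A_i$ by $(1-\beta)I+\beta A_i$ turns a network of type $(1,s)$ into one of type $(\beta,s)$. This leaves $\bar p$ and the first-order convergence rate unchanged, and it multiplies the $\mu^2$ term in (13) by $1/\beta$. The next result says how much damping is needed.

**Theorem 4 (Logarithmic damping).**

*(a) Under Assumptions 1 and 2, if $\bar A$ is doubly stochastic and $\beta s\le1/\ln N$, then $N\,\mathrm{Tr}P_p\le e^2$.*

*(b) There is an absolute constant $c_0>0$ and, for infinitely many $N$, a pair $F_\pm$ with $\bar F$ doubly stochastic, such that network (14) satisfies*

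$$
N\,\mathrm{Tr}P_p\ge1+c_0\,\beta s\ln N\quad\text{for all }0<\beta<1,\ 0<s\le1.
$$

*Proof:* By (12), $N\,\mathrm{Tr}P_p\le N^{1-\gamma}\le N^{2\theta}$, which gives (a). For (b), see Appendix E. ∎

For fixed $s$, a bounded ratio to the centralized MSD is therefore guaranteed on all such networks if, and only if, $\beta=O(1/\log N)$.

## VI. A Case Study: Bernoulli Link Failures

In the Bernoulli model of [1], an agent adds the weight of each failed link to its self-weight. We write the model as

$$
(A_i^{\mathsf T}f)_k=f_k+a\sum_\ell\bar b_{\ell k}\,\xi_{\ell k}(i)\,(f_\ell-f_k). \tag{19}
$$

Here $\bar B$ is doubly stochastic, and $a\in(0,1)$ bounds the total weight that an agent gives to its neighbors. Each $\xi_{\ell k}(i)\in\{0,1\}$ equals zero with probability $\epsilon\in(0,1)$. These variables are i.i.d. over time and may have any joint law across links. The terms with $\ell=k$ have no effect on $A_i$.

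Put $\eta=1-\epsilon$. For $a\le1/2$, the network is of type $(2a\eta,\epsilon/\eta)$. Indeed, the off-diagonal entries of $I+(A_i-I)/(2a\eta)$ have relative variance $\epsilon/\eta$. Its diagonal entries have mean at least $\frac12$ and standard deviation at most $\frac12\sqrt{\epsilon/\eta}$. Theorem 1 therefore applies on every topology, with index $2a\epsilon$.

This index overstates the loss, because part of the fluctuation only delays the walkers. For rapidly mixing networks the correct index is

$$
\theta=\frac{a\min\{\epsilon,\eta\}}{2\eta}. \tag{20}
$$

**Theorem 5 (Exact exponent for Bernoulli links).** *Let $a\le\max\{\eta,\frac12\}$, let $\theta$ be given by (20), and let $\gamma=(1-\theta)/(1+\theta)$.*

*(a) If network (19) satisfies Assumption 1 and $\bar B$ is $(K,t_0)$-mixing, then for every $k$,*

$$
p_{k,k}\le\frac{10K^2T}{a\eta}\,N^{-(1+\gamma)},\qquad T=\Big\lceil\frac{2t_0+8\ln N}{a\eta}\Big\rceil. \tag{21}
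$$

*In particular, $G\ge N^{\gamma-o(1)}$ whenever $Kt_0=N^{o(1)}$.*

*(b) For every $\delta>0$ there are arbitrarily large networks (19) satisfying Assumption 1, with two incoming links per agent, $K=O(1)$ and $t_0=O(\log N)$, for which $G\le N^{\gamma+\delta}$.*

*Proof:* See Appendix F. ∎

As an example, let each agent give weight $1/3$ to itself and to each of two neighbors, and let each link fail a quarter of the time. Then $\theta=1/9$, and the worst-case gain of a rapidly mixing network has exponent exactly $4/5$. For rare failures the exponent is $1-a\epsilon+O(\epsilon^2)$.

## VII. Conclusion

Asynchronous events can change the way the MSD of a diffusion network scales with its size. In the worst case, $N$ agents perform like $N^{(1-\theta)/(1+\theta)}$ reliable ones. Cooperation thus keeps a polynomial benefit under any spatial correlation when $\theta<1$, but linear speedup can fail for every $\theta>0$. Logarithmic damping restores it.

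Theorem 3 is asymptotic, and its constants are large. We have not treated failures that are correlated over time. For Bernoulli links on slowly mixing networks, we determined the index only up to a constant factor.

## Appendix A: Proof of Lemma 1

The case $\theta=0$ is Jensen's inequality, so let $\theta>0$. We use the following result [14], [15, Theorem 10.18]. If $X$ takes two values with probabilities $\pi$ and $1-\pi$, and $\zeta=|\ln(\pi/(1-\pi))|$, then

$$
(\mathbb EX)^2+\frac{\sinh(\theta\zeta/q)}{\sinh(\zeta/q)}\,\mathrm{Var}X\le(\mathbb E|X|^q)^{2/q}. \tag{22}
$$

For $\zeta=0$, ratios are read as limits, and (22) is Bonami's inequality [12].

Let $S=1$ on $\{X>y\}$ and $S=-1$ elsewhere. If $S$ is constant, then $\mathbb E|X-y|=|\mathbb EX-y|$ and (10) is immediate. Otherwise, replace $X$ by $\mathbb E(X|S)$. This preserves $\mathbb EX$ and $\mathbb E|X-y|$ and does not increase $\mathbb E|X|^q$. We may therefore assume that $X$ has two values.

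Put $r=\mathbb ES$, so that $|r|=\tanh(\zeta/2)$. Then

$$
\mathbb E|X-y|=\mathrm{Cov}(S,X)+r(\mathbb EX-y),\qquad\mathrm{Cov}(S,X)^2=(1-r^2)\mathrm{Var}X.
$$

The Cauchy–Schwarz inequality with weights $1-r^2/3$ and $r^2/3$ gives

$$
(\mathbb E|X-y|)^2\le\frac{1-r^2}{1-r^2/3}\,\mathrm{Var}X+3(\mathbb EX-y)^2.
$$

Moreover,

$$
\frac{1-r^2}{1-r^2/3}=\frac3{2+\cosh\zeta}\le\frac{\zeta}{\sinh\zeta}\le\frac1\theta\,\frac{\sinh(\theta\zeta/q)}{\sinh(\zeta/q)}.
$$

The first inequality follows by comparing the power series of $(2+\cosh\zeta)/3$ and $\sinh(\zeta)/\zeta$. The second uses $\sinh(\theta\zeta/q)\ge\theta\zeta/q$ and $\sinh(\zeta/q)\le\sinh(\zeta)/q$. Now (22) yields (10).

## Appendix B: Proof of Theorem 1

Let $Q_t(f)=\mathbb E(f^{\mathsf T}A_t\cdots A_1x)^2$. This quadratic form is positive semi-definite and has nonnegative coefficients. Put

$$
g=\bar B^{\mathsf T}f,\qquad h_k=\sum_\ell\bar b_{\ell k}|f_\ell-g_k|,\qquad y=(B_t-\bar B)^{\mathsf T}f.
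$$

By independence, $\mathbb Ey=0$, and convexity,

$$
Q_t(f)=Q_{t-1}\big((1-\beta)f+\beta g\big)+\beta^2\,\mathbb EQ_{t-1}(y)\le(1-\beta)Q_{t-1}(f)+\beta Q_{t-1}(g)+\beta^2\,\mathbb EQ_{t-1}(y).
$$

The columns of $B_t-\bar B$ sum to zero, so $y_k=\sum_\ell(b_{\ell k}(t)-\bar b_{\ell k})(f_\ell-g_k)$. By (6) and the triangle inequality, $\mathbb Ey_k^2\le sh_k^2$. Hence $\mathbb Ey_ky_\ell\le sh_kh_\ell$, whatever the correlation between the columns. The coefficients of $Q_{t-1}$ are nonnegative, so $\mathbb EQ_{t-1}(y)\le sQ_{t-1}(h)$. Therefore

$$
Q_t(f)\le(1-\beta)Q_{t-1}(f)+\beta\big[Q_{t-1}(g)+\theta Q_{t-1}(h)\big]. \tag{23}
$$

Apply Lemma 1 to the variable that equals $f_\ell$ with probability $\bar b_{\ell k}$, with the center chosen as its mean $g_k$. This gives

$$
g_k^2+\theta h_k^2\le\Big(\sum_\ell\bar b_{\ell k}|f_\ell|^q\Big)^{2/q}.
$$

Since $q/2\le1$, the reverse Minkowski inequality shows that, for every probability vector $x'$,

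$$
\|g\|_{q,x'}^2+\theta\|h\|_{q,x'}^2\le\Big(\sum_kx'_k(g_k^2+\theta h_k^2)^{q/2}\Big)^{2/q}\le\|f\|_{q,\bar Bx'}^2. \tag{24}
$$

For $t=0$, (11) is Jensen's inequality. Suppose it holds at time $t-1$ for all vectors. Apply it to $f$, $g$ and $h$ in (23), and use (24) with $x'=\bar B^jx$. Since $\omega_{t,j}=(1-\beta)\omega_{t-1,j}+\beta\omega_{t-1,j-1}$, we obtain (11) at time $t$.

Finally, take $x=\bar p$, which is fixed by $\bar B$, and let $t\to\infty$. This gives the first inequality in (12). The other two follow by taking $f=e_k$ and using (9).

## Appendix C: Proof of Theorem 2

Let $\mu\le1/\Lambda$. The constant $C$ may change from line to line.

*Fourth moments.* By the mean-value theorem, $w^o-\psi_{k,i}=x+y$ with $y=\mu_k(i)v_{k,i}$. The vector $x$ is determined by $\mathbb F_{i-1}$ and $\mu_k(i)$, and $\|x\|\le(1-\lambda\mu_k(i))\|\tilde w_{k,i-1}\|$. We use

$$
\|x+y\|^4\le\|x\|^4+4\|x\|^2x^{\mathsf T}y+8\|x\|^2\|y\|^2+3\|y\|^4,
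$$

whose second term has zero mean. Put $Z_i=\max_k\mathbb E\|\tilde w_{k,i}\|^4$. Applying Jensen's inequality to the combination step gives

$$
Z_i\le(1-c\lambda\mu+8\alpha\mu^2+3\alpha^2\mu^4)Z_{i-1}+8\sigma^2\mu^2Z_{i-1}^{1/2}+3\sigma^4\mu^4.
$$

The middle term is at most $c\lambda\mu Z_{i-1}/4+C\mu^3$. Hence $\limsup Z_i\le C\mu^2$ for all sufficiently small $\mu$.

*Linearization.* We can write

$$
\tilde w_{k,i}=\sum_\ell a_{\ell k}(i)\big[(I-\mu_\ell(i)H_\ell)\tilde w_{\ell,i-1}+\mu_\ell(i)(v_{\ell,i}+d_{\ell,i})\big],\qquad\|d_{\ell,i}\|\le\kappa\|\tilde w_{\ell,i-1}\|^2.
$$

Split $\tilde w=\tilde w'+\tilde w''$. The part $\tilde w'$ solves this linear recursion with input $v$ and zero initial condition, and $\tilde w''$ solves it with input $d$ and the given initial condition. By convexity,

$$
\|(I-\mu_\ell(i)H_\ell)w+\mu_\ell(i)d\|^2\le(1-\lambda\mu_\ell(i))\|w\|^2+\mu_\ell(i)\|d\|^2/\lambda.
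$$

Thus $Y_i=\max_k\mathbb E\|\tilde w''_{k,i}\|^2$ satisfies $Y_i\le(1-c\lambda\mu)Y_{i-1}+\mu\kappa^2Z_{i-1}/\lambda$, and $\limsup Y_i\le C\mu^2$.

*The noise term.* Iterating the recursion gives

$$
\tilde w'_{k,i}=\sum_{j\le i}\sum_\ell\Gamma_{k\ell}(i,j)\,\mu_\ell(j)v_{\ell,j}.
$$

Let $t=i-j+1$. The matrix $\Gamma_{k\ell}(i,j)$ is a sum over paths of length $t$ from $\ell$ to $k$. Each path contributes its weight in $A_j\cdots A_i$, multiplied by one factor of the form $I-\mu_{k'}(i')H_{k'}$ for each time $j<i'\le i$. For any two agents $k'$ and $k''$,

$$
\mathbb E\big[(1-\lambda\mu_{k'}(i'))(1-\lambda\mu_{k''}(i'))\big]\le1-c\lambda\mu.
$$

Expanding over pairs of paths therefore gives

$$
\mathbb E\|\Gamma_{k\ell}(i,j)\|^2\le(1-c\lambda\mu)^{t-1}\,\mathbb E[A_j\cdots A_i]_{\ell k}^2.
$$

By Assumption 3, the terms with different $(j,\ell)$ are orthogonal, and $\Gamma_{k\ell}(i,j)$ is independent of $v_{\ell,j}$. Also, $\limsup_j\mathbb E\|v_{\ell,j}\|^2\le C$. Hence

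$$
\limsup_i\mathbb E\|\tilde w'_{k,i}\|^2\le C\mu^2\sum_{t\ge1}(1-c\lambda\mu)^{t-1}\,\mathbb E\|A_t\cdots A_1e_k\|^2. \tag{25}
$$

Use (11) with $x=e_k$ and $f=e_\ell$, and sum over $\ell$. By (8),

$$
\mathbb E\|A_t\cdots A_1e_k\|^2\le\sum_j\omega_{t,j}\sum_\ell[\bar B^j]_{\ell k}^{1+\gamma}\le\sum_{j<t_0}\omega_{t,j}+K^2\sum_\ell\bar p_\ell^{\,1+\gamma}.
$$

Since $\sum_t\omega_{t,j}=1/\beta$, substitution into (25) proves (13).

## Appendix D: Proof of Theorem 3

We choose $D$ first, then an integer $T$, and finally let $n\to\infty$.

*Choice of $D$.* Let $D\ge4$ be a power of two and put $\tau=\sqrt{2\ln D}$. Let $\Pi$ be the probability that two standard normal variables with correlation $\theta<1$ both exceed $\tau$. Integrating their density over $[\tau,\tau+1]^2$ gives

$$
\Pi\ge\frac1{2\pi}\exp\Big(-\frac{(\tau+1)^2}{1+\theta}-\frac1{4(1-\theta)}\Big)=D^{-(1+\gamma)-o(1)}\quad\text{as }D\to\infty.
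$$

Fix $D$ so large that $e^{-4}\Pi/10\ge D^{-(1+\gamma+\delta/2)}$.

*The labeling.* For large $T$, put $L=\lceil\beta T\rceil$, $g=\lceil T^{2/3}\rceil$ and $m=DL$. Divide a frame into $D$ *slots* of $L$ signs. The *core* of a slot consists of its first $L-4g$ signs. Let $U_d$ be the set of frames in which slot $d$ is the only slot whose core sum exceeds $\tau\sqrt L$.

The sets $U_1,\dots,U_D$ are disjoint and have equal size, so each has at most $2^m/D$ elements. We can therefore choose a labeling with $c(u)=d$ on $U_d$.

*Keeping the walkers aligned.* Start both walkers in phase $m-2g$. Number each walker's signs from $-2g+1$, so that its first complete frame consists of signs $1,\dots,m$. Divide time into $nD$ *epochs* of $T$ steps. If a walker has read up to sign $hL-l$ after $h$ epochs, call $l$ its *lag*. Both lags start at $2g$.

The *schedule* records which walkers move at each step. Call it *good* if:

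- both lags lie in $[0,4g]$ at the end of every epoch; and
- in every epoch, the number of joint moves is within $g$ of $\beta^2T$.

We claim that, for large $T$, the schedule is good with probability at least $5^{-n}$. Consider $D$ consecutive epochs that begin with both lags in $[g,3g]$, and impose two requirements.

1. At each of the $D$ epoch ends, each lag is within $g$ of its starting value, and each epoch has an admissible number of joint moves. By Chebyshev's inequality, this has probability tending to one, since $g/\sqrt T\to\infty$ and $|L-\beta T|\le1$.
2. The total change of each lag is nonnegative if its starting value is at most $2g$, and nonpositive otherwise. The two walkers' schedules are independent, so this has probability tending to $1/4$ by the central limit theorem.

For large $T$, both requirements hold with probability at least $1/5$, whatever the starting lags in $[g,3g]$. Together they keep the lags in $[0,4g]$ and return them to $[g,3g]$. Induction over the $n$ groups of epochs proves the claim.

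*Agreement on the symbols.* Condition on a good schedule. During epoch $h$, each walker reads the whole core of its $h$-th slot and at most $8g$ other signs. The pairs of core sums $(S_h,S'_h)$ are therefore independent over $h$. The number of steps at which both walkers read a sign of this core is within $17g$ of $\beta^2T$. Consequently,

$$
\frac{\mathrm{Var}S_h}{L}\to1,\qquad\frac{\mathrm{Var}S'_h}{L}\to1,\qquad\frac{\mathrm{Cov}(S_h,S'_h)}{L}\to s\beta=\theta.
$$

Each pair is a sum of independent bounded vectors with zero mean. The central limit theorem applies along any sequence of good schedules and epochs with $T\to\infty$. Hence, for large $T$ and uniformly over them,

$$
\mathbb P(S_h>\tau\sqrt L,\ S'_h>\tau\sqrt L)\ge\Pi/2.
$$

By Hoeffding's inequality, each core sum exceeds $\tau\sqrt L$ with probability at most $e^{-\tau^2/2}=1/D$. Thus, for each of the $n$ frames and every $d$,

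$$
\mathbb P(\text{both walkers' frames lie in }U_d)\ge\frac\Pi2\Big(1-\frac2D\Big)^{D-1}\ge\frac{e^{-4}\Pi}2. \tag{26}
$$

These events depend only on the cores and are conditionally independent across frames. Fix $T$ large enough for all the estimates above. This choice does not depend on $n$.

*Reaching $(k,k)$.* Fix $k$, and take $d_1,\dots,d_n$ and $y$ from Lemma 2(b). Put $c_1=\min\{\beta(1-\beta)/2,(1-\beta)^2\}$. Using single moves and idle steps, the walkers can read any two prescribed words of length at most $3m$ in exactly $6m$ steps, with probability at least $c_1^{6m}$. From an arbitrary pair of states, proceed in three stages.

1. In $6m$ steps, bring both walkers to phase $m-2g$.
2. Over the next $nD$ epochs, require a good schedule, and require the $j$-th frame of each walker to lie in $U_{d_j}$ for every $j$. By (26), this has probability at least $(e^{-4}\Pi/10)^n$.
3. Each walker now has at most $4g$ unread signs in its $n$-th frame, all outside the cores. In $6m$ steps, let each complete that frame and read $y$.

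Both walkers end at $k$. The resulting bound on the transition probability holds from every initial pair, so it also holds for the stationary law:

$$
p_{k,k}\ge c_1^{12m}D^{-n(1+\gamma+\delta/2)}\ge c_1^{12m}N^{-(1+\gamma+\delta/2)}.
$$

Since $m$ is fixed, this is at least $N^{-(1+\gamma+\delta)}$ for large $n$. The bound on $G$ follows from (9).

## Appendix E: Proof of Theorem 4(b)

Use the construction of Section IV-A with $n\ge4$, $m=16n+1$ and $D=2$. Let the symbol of a frame be its majority sign. Then $\ln N=O(n)$. By (4),

$$
P_p=\bar AP_p\bar A^{\mathsf T}+\beta^2s\,\tilde FP_p\tilde F^{\mathsf T}.
$$

Iterating and using $P_p\succeq\bar p\bar p^{\mathsf T}$ gives

$$
\mathrm{Tr}P_p\ge\frac1N+\beta^2s\sum_{t\ge0}\|\bar A^t\tilde F\bar p\|^2.
$$

Consider a walker that has read an infinite past of fair signs and has an independent uniform phase. Its state is uniform, as in Lemma 2(c). Let it read a fair sign $x$ and then take $t$ steps with transition matrix $\bar A$. Denote its final state by $X_t$, its final phase by $\varphi$, and its number of moves in those $t$ steps by $J$. Then $\varphi$ is uniform and independent of $J$, and

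$$
(\bar A^t\tilde F\bar p)_k=\mathbb E[x\,1\{X_t=k\}].
$$

By Cauchy–Schwarz, $N\|\bar A^t\tilde F\bar p\|^2\ge(\mathbb E[x\,h(X_t)])^2$ for every function $h$ with values $\pm1$.

The sign $x$ belongs to the $\nu(J)$-th most recent complete frame, where $\nu(J)=\lceil(J+1-\varphi)/m\rceil$ and the value zero denotes the unfinished frame. Suppose $m\le\beta t\le(n-1)m$, and put $J_0=\lfloor\beta t\rfloor$. Then $1\le\nu(J_0)\le n$. Let $h$ be the register entry that stores the majority of the $\nu(J_0)$-th most recent complete frame. We have

$$
\mathbb P(\nu(J)\ne\nu(J_0))\le\frac{\mathbb E|J-J_0|}m\le\frac{\sqrt{nm}+1}m\le\frac12.
$$

Given $(J,\varphi)$, the mean of $x\,h(X_t)$ is zero if $\nu(J)\ne\nu(J_0)$. Otherwise it equals $2^{1-m}\binom{m-1}{(m-1)/2}\ge1/\sqrt{2m}$. Hence $N\|\bar A^t\tilde F\bar p\|^2\ge1/(8m)$ for at least $(n-3)m/\beta$ values of $t$. Therefore $N\,\mathrm{Tr}P_p\ge1+\beta s(n-3)/8$, which proves the claim.

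## Appendix F: Proof of Theorem 5

In this appendix, $\beta=a\eta$ and $\epsilon'=\min\{\epsilon,\eta\}$. The index $\theta$ is given by (20), and $q=1+\theta$. The hypothesis on $a$ is equivalent to $a+2\theta\le1$.

*A local inequality.* Fix $k$ and $i$, and omit them from the notation. For real numbers $y$ and $x_\ell$, put $d_\ell=x_\ell-y$, $\bar x=\sum_\ell\bar b_\ell x_\ell$ and $\bar d=\bar x-y$. Every joint law of the links satisfies $\eta-\epsilon'\le\mathbb E\xi_\ell\xi_{\ell'}\le\eta$. Hence

$$
\mathbb E\Big(\sum_\ell\bar b_\ell\xi_\ell d_\ell\Big)^2\le\Big(\eta-\frac{\epsilon'}2\Big)\bar d^{\,2}+\frac{\epsilon'}2\Big(\sum_\ell\bar b_\ell|d_\ell|\Big)^2.
$$

Using $2y\bar d=\bar x^2-y^2-\bar d^{\,2}$, we obtain

$$
\begin{aligned}
\mathbb E\Big(y+a\sum_\ell\bar b_\ell\xi_\ell d_\ell\Big)^2&\le(1-\beta)y^2+\beta\Big[\bar x^2+\theta\Big(\sum_\ell\bar b_\ell|d_\ell|\Big)^2-(1-a+\theta)\bar d^{\,2}\Big]\\
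&\le(1-\beta)y^2+\beta\Big(\sum_\ell\bar b_\ell|x_\ell|^q\Big)^{2/q}.
\end{aligned}\tag{27}
$$

The last step is Lemma 1, since $1-a+\theta\ge3\theta$.

*Proof of (a).* Fix an agent $k_0$. We split $f_t=A_t^{\mathsf T}\cdots A_1^{\mathsf T}e_{k_0}$ according to the number of links traversed. Let $f_{0,0}=e_{k_0}$, let $f_{j,0}=0$ for $j\ge1$, let $f_{-1,t}=0$, and define

$$
f_{j,t}(k)=f_{j,t-1}(k)+a\sum_\ell\bar b_{\ell k}\xi_{\ell k}(t)\big[f_{j-1,t-1}(\ell)-f_{j,t-1}(k)\big].
$$

By induction,

$$
f_{j,t}\ge0,\qquad\sum_{j=0}^tf_{j,t}=f_t\le\mathbb 1,\qquad\mathbb Ef_{j,t}=\omega_{t,j}(\bar B^{\mathsf T})^je_{k_0}.
$$

Put $W_j(k)=\big(\sum_{t=0}^{2T-1}\mathbb Ef_{j,t}(k)^2\big)^{1/2}$. Apply (27) conditionally on the past, and sum over $1\le t<2T$. For $j\ge1$, Minkowski's inequality with exponent $2/q$, applied jointly over time and the probability space, gives

$$
W_j(k)^2\le(1-\beta)W_j(k)^2+\beta\Big(\sum_\ell\bar b_{\ell k}W_{j-1}(\ell)^q\Big)^{2/q}.
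$$

Thus $W_j(k)^q\le\sum_\ell\bar b_{\ell k}W_{j-1}(\ell)^q$. For $j=0$, the same summation gives $W_0(k)^2\le1\{k=k_0\}/\beta$. Therefore

$$
W_j(k)^2\le\beta^{-1}[\bar B^j]_{k_0k}^{\,1+\gamma}\le\beta^{-1}K^2N^{-(1+\gamma)}\quad\text{for }j\ge t_0. \tag{28}
$$

For $T\le t<2T$, write $f_t=f'_t+f''_t$, where $f'_t=\sum_{j<t_0}f_{j,t}$. We have $0\le f'_t\le\mathbb 1$ and $t_0\le\beta t/2$, so Chernoff's bound gives

$$
\frac1N\sum_k\mathbb Ef'_t(k)^2\le\frac1N\sum_{j<t_0}\omega_{t,j}\le\frac{e^{-\beta t/8}}N\le N^{-2}.
$$

By (28) and the triangle inequality,

$$
\sum_{t=T}^{2T-1}\mathbb Ef''_t(k)^2\le(2T)^2\beta^{-1}K^2N^{-(1+\gamma)}.
$$

Averaging (5) over $T\le t<2T$ now yields

$$
p_{k_0,k_0}\le2N^{-2}+8T\beta^{-1}K^2N^{-(1+\gamma)},
$$

which implies (21).

*Proof of (b).* Let all links of $F_+$ share one variable $\xi_+(i)$, and let all links of $F_-$ share another, $\xi_-(i)$. Give each the mean $\eta$, and choose their joint law so that $\mathbb E\xi_+\xi_-=\eta-\epsilon'$. Set

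$$
A_i=I+\frac a2\sum_{x=\pm}\xi_x(i)(F_x-I).
$$

This is (19) with $\bar B=\bar F$. The variables $(\xi_++\xi_-)/2$ and $(\xi_+-\xi_-)/2$ are orthogonal. Their means are $\eta$ and $0$, and their second moments are $\eta-\epsilon'/2$ and $\epsilon'/2$. Hence

$$
\mathbb E(A_i\otimes A_i)-I=a\eta\big[\Delta\otimes I+I\otimes\Delta+(a-\theta)\Delta\otimes\Delta+\theta\,\tilde F\otimes\tilde F\big].
$$

This is a positive multiple of (15) for the parameters $\beta'=a-\theta\in(0,1)$ and $s'=\theta/(a-\theta)\le1$, whose product is $\theta$. The pair chain is therefore irreducible and has the same Perron vector as network (14) with those parameters. Its diagonal is positive because $a<1$, so it is primitive. Choosing $F_\pm$ as in Theorem 3 for $(\beta',s')$ and using Lemma 2 completes the proof.
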